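# Bounded Regret from Outcomes Alone: The Computational Price of Complementary Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner forecasts a sequence of items from reports that arrive one at a time. Of $N$ identities, an unknown $n$ are honest and report independent samples. The others belong to an attacker, who may copy earlier reports and plan across items. Kutty and Sami obtained bounded regret in this model with a simulated prediction market, provided that each item's true parameter is revealed. They asked whether the realized outcome is enough.

We show that, for efficient learners, the answer is governed by the *complementarity* $\Gamma$: the largest factor by which the remaining honest reports together are worth more than the next one alone. For every bounded exponential family and every prior, we construct a nearly linear-time market with regret $O(\Gamma n^3\log N)$ over any number of items. Reports with diminishing returns have $\Gamma\le n$.

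The factor $\Gamma$ is a computational cost. Exhaustive search achieves regret $O(n\log N)$, but under the planted clique conjecture no polynomial-time learner achieves $\Gamma^{1-\eta}\,\mathrm{poly}(n,\log N)$. For statistical query learners we prove an unconditional lower bound, linear in $\Gamma$, for each prior separately. Variants of the market identify the honest agents when parameters are unbounded, the prior is unknown, or signals are dependent.

## 1 Introduction

An open forecasting system cannot count its sources by counting identities. An attacker can create many identities, known as sybils, and make them look informed by having them repeat what honest agents have already said. The system should nevertheless forecast almost as well as if it knew who was honest. Its total excess loss should not grow with time, and should grow only logarithmically with the number of sybils.

[Kutty and Sami, 2011] formalized this goal and pursued it with a market of budget-limited traders. Their regret bound requires the parameter that generated an item's data to be revealed afterwards. A forecaster is rarely told the true probability of an event, only whether it happened. Their first open question is whether bounded regret survives in this *revealed data* model. They also ask about unbounded parameters, unknown families, and the lack of a correct prior.

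If computation is free, the first question is easy: aggregating one expert for each possible honest set gives regret $O(n\log N)$. The purpose of a market is to keep $N$ budgets in place of $\binom Nn$ weights. So the substance of the question is whether outcomes suffice for an *efficient* learner.

Let $h_j$ be the expected improvement in log score due to the $j$th honest report, and put

$$\Gamma=\max_{1\le j\le n}\frac{h_j+h_{j+1}+\dots+h_n}{h_j}.$$

We give a nearly linear-time algorithm whose regret on $M$ items, against every attack, is

$$O\Big(\min\big\{\Gamma n^3\log N,\ \sqrt{Mn^3\log N}\big\}\Big).$$

The constant depends only on the exponential family. The prior is arbitrary and need not be conjugate. If the $h_j$ are nonincreasing, or the prior is fixed and has a density bounded below on some ball, the regret is $O(n^4\log N)$.

Under the planted clique conjecture, the exponents of both $\Gamma$ and $M$ are optimal. This holds even for binary reports and attackers who only flip coins. On those instances exhaustive search has regret $O(\log^2N)$, while polynomial-time learners have regret $N^{1-\eta}$, close to one unit per sybil. In the statistical query model, every prior with large $\Gamma$ is hard.

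The algorithm rests on a limit on trading volume. Uncertified identities bet in order of arrival, and the market closes once one unit has been staked. An attacker can profit only by following an uncertified honest agent. But an honest agent's budget grows geometrically, and once it reaches one unit, her own bet closes the market behind her. The lifetime income of all attackers is therefore bounded, and anyone who earns more than that bound can be certified as honest. Attackers may close the market early themselves, but they pay a fee for doing so out of the same bounded income.

Section 1.1 reviews earlier work, and Section 2 defines the model. Section 3 relates informativeness to posterior variance. Section 4 analyzes the market abstractly, and Section 5 derives the regret bound and its variants. Section 6 gives the lower bounds, and Section 7 lists what remains open. Proofs are in Appendix A, and notation is collected in Appendix B.

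### 1.1 Related Work

Influence limits originate with [Resnick and Sami, 2007], who bound the immediate impact of attack reports. [Abernethy et al., 2014] study budget-limited traders in exponential family markets. The closest work is [Kutty and Sami, 2011], which handles non-myopic attacks, but with revealed parameters, a conjugate prior, and a variance condition that is not proved in general. We take from it the model, the notion of informativeness, the division into two modules, and the logistic potential. [Bara, 2026] shows that the content of a single profile of reports cannot in general separate copying from corroboration. Our results use arrival order and outcomes over many items to make that separation.

Proportional betting is due to [Kelly, 1956], and the use of wealth as evidence is developed in [Shafer and Vovk, 2001]. Logarithmic dependence on the number of irrelevant sources goes back to [Littlestone, 1988]. Our bets reward agreement beyond chance, as in the peer prediction mechanism of [Dasgupta and Ghosh, 2013]. Efficient fast rates for sparse online learning, such as those of [Gaillard and Wintenberger, 2018], rely on curvature assumptions. Here the attacker chooses nearly all the features, and the benchmark need not be linear in them. To our knowledge, the volume limit and the resulting certification argument are new.

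[Chen and Waggoner, 2016] define informational substitutes and complements. They show that substitutes lead to fast aggregation in market equilibria and to efficient approximate signal selection. Our $\Gamma$ measures the departure from substitutes, in the spirit of the submodularity ratio of [Das and Kempe, 2011].

Our planted clique reduction uses the row and column sampling of [Berthet and Rigollet, 2013]. Planted problems yield regret lower bounds for other tasks in [Awasthi et al., 2015] and [Assos et al., 2026]. The statistical query bound uses the average correlation method of [Feldman et al., 2017].

## 2 Model

Let $\mathcal F$ be a minimal exponential family with a bounded sufficient statistic $\phi$, scaled so that its range has Euclidean diameter at most 1. We index its members $P_\theta$ by the mean parameter $\theta=E\phi(X)$. We restrict $\theta$ to a compact convex set $\Theta$ in the interior of the mean parameter space, and call such a family *bounded*. This covers the range assumptions of [Kutty and Sami, 2011].

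The densities $f_\theta$ are bounded away from zero and are Lipschitz in $\theta$, uniformly in $x$. Hence there is a constant $L\ge1$ with

$$|f_\theta(x)-f_{\theta'}(x)|\le L\,|\theta-\theta'|\,f_{\theta''}(x)\qquad\text{for all }x\text{ and all }\theta,\theta',\theta''\in\Theta. \tag{1}$$

Items $k=1,2,\dots$ arrive one at a time. Their parameters $\theta_k$ are independent draws from a known prior on $\Theta$ that is not a point mass. Item $k$ has an outcome $X_k\sim P_{\theta_k}$.

**Agents and data** There are $N\ge2$ identities, of which an unknown set $\mathcal H$ of size $n\ge1$ is honest. Before each item, the attacker chooses which honest agents will report, and in what order. Each of them reports one draw from $P_{\theta_k}$. Given $\theta_k$, these draws and $X_k$ are independent. We write $\mathbf x_k$ for the honest data on item $k$.

**Attack strategies** The attacker controls all other identities.

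**Definition 1** *An **attack strategy** inserts reports before, between and after the honest reports. The presence, position and content of an inserted report may depend on earlier items, on private randomness, and on the honest reports that precede it.*

Reports outside the sample space, and repeated reports by one identity on one item, are ignored. Let $\mathcal I_k$ consist of the history before item $k$, the ordered list of its honest participants, and the attacker's randomness for it. We write $E_k$ for expectation given $\mathcal I_k$.

**Learning algorithms** The learner sees the reports with their identities and order. It forecasts some $P_{\hat m_k}\in\mathcal F$ and then sees $X_k$. It never sees $\theta_k$.

For a list $s$ of honest data, define

$$m(s)=E[\theta\mid s],\qquad v(s)=E\big[\,|\theta-m(s)|^2\mid s\,\big].$$

An omniscient algorithm, which knows $\mathcal H$, maximizes its expected log score by forecasting the mean $\mu_k=m(\mathbf x_k)$.

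**Informativeness** Let $m_j=m(x_1,\dots,x_j)$ for honest data $x_1,x_2,\dots$, and let $K$ denote KL-divergence.

**Definition 2** *The **informativeness** of the $j$th honest report is its expected gain in log score, $h_j=E\,K(P_{m_j}\|P_{m_{j-1}})$. The **complementarity** is $\Gamma=\max_{1\le j\le n}(h_j+\dots+h_n)/h_j$.*

**Regret** We compare the learner with the omniscient algorithm.

**Definition 3** *The **regret** on $M$ items is the supremum, over honest sets of size $n$ and over the attacker's choices, of*

$$E\sum_{k=1}^M\log\frac{f_{\mu_k}(X_k)}{f_{\hat m_k}(X_k)}=\sum_{k=1}^M E\,K(P_{\mu_k}\|P_{\hat m_k}).$$

The equality holds because the log ratio is affine in $\phi(X_k)$, whose mean given all the reports is $\mu_k$.

## 3 Informativeness and Posterior Variance

Define $V_j=E\,v(x_1,\dots,x_j)$ and $q_j=E\,[v(x_1,\dots,x_j)^2]$. Both are positive. The next lemma shows that one more report is worth about $q_j$, while all further reports together are worth at most about $V_j$.

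**Lemma 1** *For every bounded family and every prior:*

*(a) $2|\theta-\theta'|^2\le K(P_\theta\|P_{\theta'})\le L^2|\theta-\theta'|^2$.*

*(b) $|m(s,x)-m(s)|\le L\,v(s)$ for all $s$ and $x$.*

*(c) $2q_j\le h_{j+1}\le L^4q_j$.*

*(d) $E|m_l-m_j|^2\le\min\{L^4\Gamma q_j,\sqrt{q_j}\}$ for $j<l\le n$.*

*(e) $\Gamma\le L^2/(2V_{n-1})$. For a fixed prior with a density bounded below on some ball, $V_n=\Omega(1/n)$, and so $\Gamma=O(n)$.*

By part (a), it is enough to control squared error. We use a standard aggregation bound [Cesa-Bianchi and Lugosi, 2006, Section 3.3]. The loss $|\phi(X)-m|^2$ is $\frac12$-exp-concave in $m$. Given countably many forecasters $m^\ell$ with initial weights $\pi_\ell$ summing to 1, their exponentially weighted average $\hat m$ therefore satisfies, on every sequence and for every $\ell$,

$$\sum_{k\le M}|\phi(X_k)-\hat m_k|^2\le\sum_{k\le M}|\phi(X_k)-m_k^\ell|^2+2\log(1/\pi_\ell). \tag{2}$$

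Take one forecaster for each set of identities, with weight $1/\big((N+1)\binom Nj\big)$ for sets of size $j$. This gives the exhaustive-search bound $O(n\log N)$, uniformly over priors.

## 4 Volume-limited Markets

In this section, $n$ may be any upper bound on $|\mathcal H|$ that is known to the market.

### 4.1 Architecture

The market maintains a set $S$ of *certified* identities, initially empty. It forecasts from their reports alone. Two modules decide who enters $S$:

- The *Scoring* module runs after the outcome is known. It supplies a scale $v\in[0,1]$ for the item and a payoff $p_i\in[-1,1]$ for each uncertified reporter $i$.
- The *Certification* module keeps budgets, assigns stakes and settles bets. It does not depend on the statistical model.

### 4.2 Stakes and Certification

Given parameters $\kappa\ge1$ and $\delta\in(0,1)$, set

$$\epsilon=\frac1{20n},\qquad \Lambda=\log\frac{6N}{\delta},\qquad B=15\kappa n\Lambda.$$

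Every identity starts with budget $w_i=1/N$. Each item is processed as follows.

1. Go through the uncertified reporters in order of arrival. Reporter $i$ *bets* if the total stake placed before her is less than 1. Let $b_i$ indicate this event. Her stake is $y_i=b_i\min\{w_i,1\}$.
2. When the outcome is known, update
$$w_i\leftarrow w_i+y_i\,\epsilon v\,(p_i-\epsilon v). \tag{3}$$
3. Add to $S$, permanently, each identity with $w_i\ge B$.

We set $b_i=y_i=0$ for certified and absent identities. Budgets stay positive, and the total stake on an item is less than 2. The subtracted term in (3) is the fee.

### 4.3 Requirements on Scoring

An item is *sound* if $S\subseteq\mathcal H$ when it starts. It is *incomplete* if some honest participant is uncertified. On an incomplete item, the subscript $*$ refers to the first such participant. On other items we put $b_*=0$ and $G_*=0$. Define

$$G_i=E_k[v\,b_ip_i],\qquad G^-=\sum_{i\in\mathcal H:\ w_i<1}G_i,\qquad Y=\sum_{i\notin\mathcal H}y_i,$$

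where budgets are taken at the start of the item. We require three properties on every sound item:

- **(first gain)** $G_*\ge E_k[v^2b_*]$.
- **(no honest loss)** $G_i\ge0$ for every $i\in\mathcal H$.
- **(bounded leakage)** $E_k\big[v\sum_{i\notin\mathcal H}y_ip_i\big]\le\kappa G^-+\frac\epsilon2E_k[v^2Y]$.

The second property must hold even though the attacker can decide, after seeing one honest report, whether the next honest agent gets to bet. The third ties the attackers' income to that of honest agents whose budgets are still small.

### 4.4 Soundness and Information Loss Bounds

**Theorem 2 (certification)** *Suppose that the Scoring module has the three properties. Then, for every attack, with probability at least $1-\delta$ no attack identity is ever certified and*

$$\sum_{k\text{ incomplete}}E_k[v^2]\le A:=25000\,\kappa\,n^3\log(6N/\delta).$$

The sum runs over the whole infinite sequence of items. The proof first bounds what honest agents gain while their budgets are below 1. Bounded leakage then keeps the attackers' combined wealth below $B$. Finally, on each incomplete item, either the first uncertified honest agent bets and moves toward certification, or the attackers pay the fee on a full unit of stake.

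## 5 Proving a Regret Bound

Let $s$ be the list of *all* certified reports on the current item, including those that arrive after a bet is placed. The *covariance market* forecasts $m(s)$ and scores by

$$v=v(s),\qquad p_i=\big\langle\phi(x_i)-m(s),\ \phi(X)-m(s)\big\rangle. \tag{4}$$

Given $\theta$ and $s$, an honest payoff has mean $|\theta-m(s)|^2$. This is nonnegative for every $\theta$, so the attacker cannot select an unfavorable moment for an honest bet. Centering at the final certified forecast gives all bets on the item a common scale.

**Lemma 3** *The covariance market has the three properties with $\kappa=2L$.*

On a sound item with $j$ certified reports, $E_k[v^2]=q_j$. Thus Theorem 2 bounds the total value of *one* missing honest report per incomplete item. The factor $\Gamma$ converts this to the value of *all* missing reports.

It remains to remove the failure probability and the need to know $n$. For $\ell=1,2,\dots$, run a copy of the market with parameters $n_\ell=2^\ell$ and $\delta_\ell=16^{-\ell}$. Copy $\ell$ starts at item $2^\ell$ and forecasts the prior mean until then. Combine the copies by (2), with weights $2^{-\ell}$. Copies that have not started can be treated as a single forecaster.

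**Theorem 4 (bounded regret from outcomes)** *For every bounded family, every prior, and all $n$, $N$ and $M$, this algorithm has regret at most*

$$C_0L^7\min\big\{\Gamma n^3\log N,\ \sqrt{Mn^3\log N}\big\},$$

*where $C_0$ is an absolute constant. It does not need to know $n$, $M$ or $\Gamma$. On item $k$ it runs at most $\log_2k$ markets. Each computes one posterior mean, one posterior variance, and one inner product per report.*

### 5.1 Weakening the assumptions

Other Scoring modules address the remaining questions of [Kutty and Sami, 2011]. Here the guarantee is that the certified data *equal* the honest data on all but a bounded number of items. Such a guarantee does not refer to any loss function. Below, $\phi$ is any map whose range has diameter at most 1, and $\theta$ is its mean under the item's distribution.

**Theorem 5** *In each setting below, a market that knows $n$ and $\gamma\in(0,1]$ has the following guarantee. With probability at least $1-2\delta$, it never certifies an attack identity, and the number of incomplete items is $O(n^3\gamma^{-3}\log(N/\delta))$, plus the extra term stated in (b).*

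*(a) **Unbounded parameters.** The family and prior are known but otherwise arbitrary, and $V_{n-1}\ge2\gamma$.*

*(b) **Unknown family and prior.** Reports take $d$ values, $\phi(x)=e_x/\sqrt2$ is a scaled indicator vector, and all that is known is that $v(s)\ge\gamma$ whenever $|s|<n$. The extra term is $O(dTn^2\gamma^{-2}\log(dT/\delta))$, where $T=\binom{n+d}{d}$.*

*(c) **Dependent signals.** Identity $i$, if honest, reports a signal $\xi_i$, and $(X,\xi_1,\dots,\xi_N)$ has an arbitrary known joint law on each item. The ordered list of all reporters, attackers included, is fixed before the item's data are drawn. With $m_J=E[\phi(X)\mid\xi_J]$, we have $E|m_{J\cup\{i\}}-m_J|^2\ge\gamma$ for all $J\subset\mathcal H$ and $i\in\mathcal H\setminus J$.*

Part (a) covers, for example, Gaussian data with a Gaussian prior on the mean. There one can take $\phi(x)=\mathbf 1[x>0]$ and $\gamma=\Omega(1/n)$, by the argument for Lemma 1(e). Part (b) covers every prior whose density relative to the uniform law on the simplex lies in $[1/c,c]$. Comparison with the Dirichlet posterior gives $\gamma=1/(2c^2(n+d)^2)$.

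## 6 Computational Lower Bounds

The *planted clique conjecture* concerns the random graph $G(U,1/2)$, with or without a clique added on $\lceil U^{1/2-\alpha}\rceil$ random vertices. It states that for each fixed $\alpha\in(0,1/2)$, no randomized polynomial-time test distinguishes the two cases with both error probabilities tending to zero.

**Theorem 6** *Assume the planted clique conjecture. Let $\mathcal F$ be the Bernoulli family with $\Theta=[1/2,3/4]$, and fix $\eta\in(0,1)$. There is a sequence of instances with two-point priors, $N\to\infty$, $M\le N^2$ and $n=O(\log N)$, such that every randomized polynomial-time learner has regret at least*

$$\max\{\Gamma,\sqrt M,N\}^{1-\eta}$$

*on infinitely many of them. This holds even if the learner knows the prior, $n$ and $M$, all identities report in a fixed order, and attack identities report fair coin flips.*

So neither $\Gamma$ nor $\sqrt M$ can be replaced in Theorem 4 by a smaller power, whatever polynomial in $n$ and $\log N$ is allowed. In these instances a rare item is biased. The honest agents can recognize it together, but none can do so alone. If parameters were revealed, the honest agents would stand out after $O(\log N)$ biased items.

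Theorem 6 concerns particular priors. To treat every prior, we use the statistical query model of [Feldman et al., 2017], on instances whose item transcripts (reports and outcome) are i.i.d. A *statistical query learner* does not see past items. Before item $k$, it may ask for the mean $P$ of any $[0,1]$-valued function of a transcript. It receives an arbitrary answer within $\max\{1/k,\sqrt{P(1-P)/k}\}$ of $P$. It then chooses any rule mapping the reports on item $k$ to a forecast.

**Theorem 7** *Fix any bounded family, any prior, and an integer $c\ge1$. Put $C=1+L^2$ and let $N\ge4C^2n^4$. For all sufficiently large $M$, every statistical query learner that makes at most $N^c$ queries has worst-case regret at least*

$$\frac{\Gamma}{8C^{2c+4}}-2.$$

For fixed $c$ and $\mathcal F$, and apart from the additive constant, this is within a factor $O(n^3\log N)$ of Theorem 4 for each prior.

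## 7 Conclusion and Future Work

Outcomes suffice for efficient bounded-regret learning against non-myopic sybil attacks. The cost is linear in the complementarity of the honest reports, and two forms of computational evidence indicate that this dependence is necessary.

We have not determined the best power of $n$. When reports have diminishing returns, our bound is $O(n^4\log N)$, against $O(n\log N)$ for exhaustive search. The guarantees of Theorem 5 hold with high probability, and we do not claim that their rates are sharp. It is open whether part (c) survives when the attacker can time its reports adaptively. Finally, certification uses the model's assumption that attackers have no private information about an item. Informed attackers would call for a way to revoke trust.

## References

[Abernethy et al., 2014] Abernethy, J., Kutty, S., Lahaie, S., and Sami, R. (2014). Information aggregation in exponential family markets. In *ACM Conference on Economics and Computation*. arXiv:1402.5458.

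[Assos et al., 2026] Assos, A., Brahmbhatt, A., and Hazan, E. (2026). Tracking a small set of experts in online convex optimization. arXiv:2610.20416.

[Awasthi et al., 2015] Awasthi, P., Charikar, M., Lai, K. A., and Risteski, A. (2015). Label optimal regret bounds for online local learning. In *COLT*.

[Bara, 2026] Bara, M. (2026). Epistemic Sybil resistance: Multiplying AI agents without multiplying evidence. arXiv:2609.01873.

[Berthet and Rigollet, 2013] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *COLT*.

[Cesa-Bianchi and Lugosi, 2006] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[Chen and Waggoner, 2016] Chen, Y. and Waggoner, B. (2016). Informational substitutes. In *FOCS*. arXiv:1703.08636.

[Das and Kempe, 2011] Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*.

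[Dasgupta and Ghosh, 2013] Dasgupta, A. and Ghosh, A. (2013). Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*.

[Diaconis and Freedman, 1980] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*, 8(4):745–764.

[Feldman et al., 2017] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2).

[Gaillard and Wintenberger, 2018] Gaillard, P. and Wintenberger, O. (2018). Efficient online algorithms for fast-rate regret bounds under sparsity. arXiv:1805.09174.

[Kelly, 1956] Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926.

[Kutty and Sami, 2011] Kutty, S. and Sami, R. (2011). Bounded-regret sequential learning using prediction markets (extended abstract). Manuscript, University of Michigan.

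[Littlestone, 1988] Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

[Resnick and Sami, 2007] Resnick, P. and Sami, R. (2007). The influence limiter: Provably manipulation-resistant recommender systems. In *RecSys*.

[Shafer and Vovk, 2001] Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

## A Proofs of theorems

### A.1 Proofs for Section 3

**Proof of Lemma 1:** (a) For a unit vector $e$, the function $\langle e,\phi\rangle$ takes values in an interval of length 1. So $|\theta-\theta'|$ is at most the total variation distance between $P_\theta$ and $P_{\theta'}$, and Pinsker's inequality gives the lower bound. The upper bound follows from $K\le\chi^2$ and (1).

(b) Let $\theta,\theta'$ be independent draws from the posterior given $s$, and let $f_s=Ef_\theta$ be the predictive density. By averaging over $\theta''$, we may replace $f_{\theta''}$ by $f_s$ in (1). Bayes' rule then gives

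$$|m(s,x)-m(s)|=\frac{\big|E[(\theta-\theta')(f_\theta(x)-f_{\theta'}(x))]\big|}{2f_s(x)}\le\frac L2E|\theta-\theta'|^2=L\,v(s).$$

(c) The upper bound follows from (a) and (b). For the lower bound, condition on $s=(x_1,\dots,x_j)$. Then

$$E[\langle m_{j+1}-m_j,\phi(x_{j+1})-m_j\rangle\mid s]=E[\langle\theta-m_j,\phi(x_{j+1})-m_j\rangle\mid s]=v(s).$$

Since $|\phi(x_{j+1})-m_j|\le1$, Cauchy–Schwarz yields $E|m_{j+1}-m_j|^2\ge q_j$. Now apply (a).

(d) The martingale $(m_j)$ has orthogonal increments, and $E|m_l-m_j|^2=V_j-V_l$. Hence (a) gives

$$2(V_j-V_l)\le h_{j+1}+\dots+h_l\le L^2(V_j-V_l). \tag{5}$$

The middle term is at most $\Gamma h_{j+1}\le L^4\Gamma q_j$. Also $V_j\le\sqrt{q_j}$.

(e) By (5) and (c), $(h_{j+1}+\dots+h_n)/h_{j+1}\le L^2V_j/(2V_j^2)\le L^2/(2V_{n-1})$ for $j<n$.

Now suppose that the prior density is bounded below on a ball of radius $2r$. Put $t=\min\{r,1/L\}/\sqrt n$ and fix a unit vector $e$. The prior dominates a fixed positive multiple of a mixture of uniform laws on pairs $\{\theta,\theta+te\}$, with $\theta$ uniform on the concentric ball of radius $r$. For each pair, the two laws of $n$ samples have KL-divergence at most 1, and hence total variation distance at most $1/\sqrt2$. Every estimator therefore has average squared error at least $(t^2/4)(1-1/\sqrt2)$ on the pair. Thus $V_n=\Omega(1/n)$. ∎

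### A.2 Proofs for Section 4

We use a standard martingale inequality of Freedman type.

**Lemma 8** *Let $Z_k$ be $\mathcal I_{k+1}$-measurable, with $\lambda|Z_k|\le1$ for a constant $\lambda>0$. With probability at least $1-\delta$, for all $M$ simultaneously,*

$$\sum_{k\le M}(Z_k-E_kZ_k)\le\lambda\sum_{k\le M}E_kZ_k^2+\frac1\lambda\log\frac1\delta.$$

**Proof:** Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_{k\le M}(\lambda Z_k-\lambda E_kZ_k-\lambda^2E_kZ_k^2)$ is a nonnegative supermartingale. Apply Ville's maximal inequality. ∎

**Proof of Theorem 2:** Stop the market if an attack identity is certified, and set all later increments to zero. Write

$$a=E_k[v^2b_*],\qquad F=E_k[v^2Y],$$

suppressing the item index. Sums without an index run over an arbitrary initial segment of items. We apply Lemma 8 three times, each with failure probability $\delta/3$.

*Reputations.* Define $r(w)=\log w$ for $w\le1$, and $r(w)=w-1$ for $w\ge1$. For $g>-1$,

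$$r(w+g\min\{w,1\})-r(w)\ge\log(1+g).$$

For $w\le1$ this follows from $r\ge\log$. For $w\ge1$ and $g\ge0$, the left side equals $g$. For $w\ge1$ and $g<0$, concavity of $r$ bounds the left side below by $r(1+g)-r(1)$.

In update (3) we have $g=\epsilon v(p_i-\epsilon v)$, so $|g|\le1.05\,\epsilon v$ and $g/(1+g)\ge g-2\epsilon^2v^2$. Therefore the change in $r_i=r(w_i)$ satisfies

$$e^{-\Delta r_i}\le1-z_i,\qquad\text{where } z_i=b_i(\epsilon vp_i-3\epsilon^2v^2). \tag{6}$$

Note that $z_i^2\le2\epsilon^2v^2b_i$. For $\mathcal I_k$-measurable weights $c_i\in[0,1]$, put $Z=\sum_{i\in\mathcal H}c_iz_i$. Then $|Z|\le n$ and $Z^2/n\le\sum_{i\in\mathcal H}c_iz_i^2$, so

$$E_kZ-\frac1nE_kZ^2\ge\sum_{i\in\mathcal H}c_i\big(\epsilon G_i-5\epsilon^2E_k[v^2b_i]\big)\ge\epsilon\sum_{i\in\mathcal H}c_iG_i-\frac\epsilon4a. \tag{7}$$

The last step uses $b_i\le b_*$ for honest $i$, and $5n\epsilon=1/4$.

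*Step 1: gains of honest agents with small budgets.* Take $c_i=1/(1+e^{r_i})$ and $\Psi=\sum_{i\in\mathcal H}\log(1+e^{-r_i})$. By (6),

$$\Delta\Psi=\sum_{i\in\mathcal H}\log\big(1+c_i(e^{-\Delta r_i}-1)\big)\le-Z.$$

The potential $\Psi$ is nonnegative and starts at no more than $n\log(1+N)$. Hence $\sum Z\le n\log(1+N)$.

We claim that the left side of (7) is at least $\epsilon G^-/4$. If the item is not incomplete, both quantities vanish. Otherwise there are two cases.

- Suppose $w_*<1$. All $G_i$ are nonnegative, $c_i\ge1/2$ whenever $w_i<1$, and $G^-\ge G_*\ge a$. So the right side of (7) is at least $\epsilon G^-/2-\epsilon G^-/4$.
- Suppose $w_*\ge1$. No other honest agent can bet, so $G^-=0$. The middle expression in (7) is at least $c_*(\epsilon-5\epsilon^2)a\ge0$.

Lemma 8, applied to $-Z$ with $\lambda=1/n$, now gives

$$\epsilon\sum G^-\le4n\log\frac{3(1+N)}\delta\le4n\Lambda. \tag{8}$$

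*Step 2: the attackers' wealth.* Let $W=\sum_{i\notin\mathcal H}w_i$, which starts at no more than 1. By (3) and bounded leakage,

$$E_k\Delta W\le\epsilon\kappa G^--\tfrac12\epsilon^2F.$$

Since $|\Delta W|\le1.05\,\epsilon vY$ and $Y<2$, we also have $E_k(\Delta W)^2\le2.5\,\epsilon^2F$. Lemma 8 with $\lambda=1/10$, together with (8), shows that at all times

$$W+\frac{\epsilon^2}4\sum F\le1+4\kappa n\Lambda+10\log\frac3\delta<B.$$

Thus no attack identity ever reaches $B$, and the market is never stopped. Moreover, $\sum F\le4B/\epsilon^2=1600\,n^2B$.

*Step 3: progress toward certification.* Take $c_i=1$. The right side of (7) is at least $3\epsilon a/4$. By (6), $\Delta r_i\ge z_i$. Each reputation starts at $-\log N$. It never exceeds $B$, because certified agents stop betting and budgets therefore stay below $B+1$. So $\sum Z\le n(B+\log N)$. Lemma 8, applied to $-Z$ with $\lambda=1/n$, gives

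$$\frac{3\epsilon}4\sum a\le n(B+\Lambda),\qquad\text{and hence}\qquad\sum a\le29\,n^2B.$$

Finally, consider an incomplete item. If $b_*=0$, then attack identities staked at least one unit before the first uncertified honest agent arrived. So $b_*+Y\ge1$ always, and $E_k[v^2]\le a+F$. Summing gives at most $1629\,n^2B\le A$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 3:** Fix a sound item. Let $i_1,i_2,\dots$ be its uncertified honest participants in order, with reports $u_1,u_2,\dots$. Let $\mathcal G_t$ be generated by $\mathcal I_k$, $s$ and $u_1,\dots,u_t$. Put $v_t=v(s,u_1,\dots,u_t)$, so that $v=v_0$.

Everything that happens before $i_t$ reports is $\mathcal G_{t-1}$-measurable, and so is $b_{i_t}$. Given $\mathcal G_{t-1}$ and $\theta$, the variables $u_t$ and $X$ are independent draws from $P_\theta$. Hence

$$E[p_{i_t}\mid\mathcal G_{t-1}]=E\big[\,|\theta-m(s)|^2\mid\mathcal G_{t-1}\big]\ge v_{t-1},\qquad\text{and so}\qquad G_{i_t}\ge E_k[v\,b_{i_t}v_{t-1}]. \tag{9}$$

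This proves the first two properties.

Let $\mathcal A_t$ be the set of attack identities that arrive after exactly $t$ uncertified honest agents. This set, its reports and its stakes are $\mathcal G_t$-measurable. For $i\in\mathcal A_t$, Lemma 1(b) gives

$$E[p_i\mid\mathcal G_t]=\big\langle\phi(x_i)-m(s),\ m(s,u_1,\dots,u_t)-m(s)\big\rangle\le L(v_0+\dots+v_{t-1}). \tag{10}$$

For $t=0$ the conditional mean is zero. If $y_i>0$, then $i_1,\dots,i_t$ all bet and all have budgets below 1, since otherwise the market would have closed. The attackers' total stake is less than 2, so

$$\sum_t\sum_{i\in\mathcal A_t}y_iE[p_i\mid\mathcal G_t]\le2L\sum_{t:\ w_{i_t}<1}b_{i_t}v_{t-1}.$$

Multiply by $v$, which is $\mathcal G_0$-measurable, and take expectations. By (9), the result is at most $2LG^-$. ∎

**Proof of Theorem 4:** Let $\ell_0\ge1$ be the least index with $2^{\ell_0}\ge n$, and fix $\ell\ge\ell_0$. Let $A_\ell=50000\,L\,8^\ell\log(6N16^\ell)$ be the bound of Theorem 2 for copy $\ell$. For $k\ge2^\ell$, define

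$$D_k=|\phi(X_k)-m_k^\ell|^2-|\phi(X_k)-\mu_k|^2.$$

Then $E_kD_k=E_k|m_k^\ell-\mu_k|^2$ and $|D_k|\le\min\{1,2|m_k^\ell-\mu_k|\}$. In particular, $E_kD_k^2\le4E_kD_k$.

Consider a sound item with $j$ certified reports among $l$ honest reports. By exchangeability, $E_kD_k=E|m_l-m_j|^2$ and $E_k[v^2]=q_j$. The former vanishes unless the item is incomplete. So on the event of Theorem 2, Lemma 1(d) and Cauchy–Schwarz give

$$\sum_{2^\ell\le k\le M}E_kD_k\le\min\{L^4\Gamma A_\ell,\sqrt{MA_\ell}\}.$$

By Lemma 8 with $\lambda=1/4$, we have $\sum D_k\le2\sum E_kD_k+4\log(1/\delta_\ell)$ with probability at least $1-\delta_\ell$.

Let $R$ be the realized excess squared loss of the combined forecast over the omniscient one. Each item before $2^\ell$ costs copy $\ell$ at most 1. By (2), with probability at least $1-2\cdot16^{-\ell}$,

$$R\le R_\ell:=2^\ell+13\ell+2\min\{L^4\Gamma A_\ell,\sqrt{MA_\ell}\}.$$

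The numbers $R_\ell$ increase to infinity and satisfy $R_\ell\le\ell\,8^{\ell-1}R_1$. Therefore

$$ER\le R_{\ell_0}+\sum_{\ell\ge\ell_0}2\cdot16^{-\ell}R_{\ell+1}=O(R_{\ell_0}).$$

Now $2^{\ell_0}\le2n$ and $A_{\ell_0}=O(Ln^3\log N)$. Also $ER=\sum_kE|\hat m_k-\mu_k|^2$, so the regret is at most $L^2ER$ by Lemma 1(a). ∎

**Proof of Theorem 5:** In each part, $\kappa=2/\gamma$ and $v\in\{0\}\cup[\gamma,1]$. Call an attack report *late* if it follows an uncertified honest report, and *early* otherwise.

Late bets occur only when $b_*=1$ and $w_*<1$. Once the first two properties hold, the contribution of late bets to the leakage is therefore at most

$$2E_k[vb_*]\,\mathbf 1[w_*<1]\le\frac2\gamma E_k[v^2b_*]\,\mathbf 1[w_*<1]\le\kappa G^-.$$

So we need only check honest bets and early bets.

(a) Use the payoffs (4) with $v=v(s)\mathbf 1[v(s)\ge\gamma]$. Inequality (9) and the equality in (10) did not use boundedness of the family. They give the first two properties, and show that early bets have mean zero. On an incomplete item, $E_kv\ge V_{n-1}-\gamma\ge\gamma$. By Theorem 2 there are at most $A/\gamma^2$ such items.

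(b) On a sound item, $m(s)$ depends only on the vector of counts in $s$, which has at most $T$ values. Put $R=\lceil d(\epsilon\gamma)^{-2}\log(2dT/\delta)\rceil$. On the first $R$ items with a given count vector, set $v=0$, and let $\tilde m$ be the average of $\phi(X)$ over them. On later items with that vector, set $v=\gamma$ and use $\tilde m$ in place of $m(s)$ in the payoffs (4).

Call an estimate *accurate* if $|\tilde m-m(s)|\le\epsilon\gamma/2$. For the analysis, modify the market to set $v=0$ whenever the estimate is inaccurate. Also add $s$ to $\mathcal I_k$ on sound items, which makes $v$ measurable and leaves the proof of Theorem 2 unchanged.

The posterior mean minimizes expected squared error, so (9) holds with any centering and gives the first two properties. With an accurate estimate, an early payoff has conditional mean at most $\epsilon\gamma/2$. This is covered by the term $\frac\epsilon2E_k[v^2Y]$. So Theorem 2 applies to the modified market and bounds its incomplete items by $TR+A/\gamma^2$.

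On sound items, $\phi(X)-m(s)$ is a martingale difference. Apply the Azuma–Hoeffding inequality to each coordinate and each count vector. With probability at least $1-\delta$, every estimate completed during the sound items is accurate. On this event and the event of Theorem 2, the modified and actual markets coincide.

(c) Let $J$ be the set of certified participants. Use $v=\gamma$ and

$$p_i=\big\langle m_{J\cup\{i\}}(s,x_i)-m_J(s),\ \phi(X)-m_J(s)\big\rangle,$$

with versions of the conditional means that take values in the closed convex hull of the range of $\phi$. The $b_i$ are now $\mathcal I_k$-measurable. For honest $i$, we have $E_kp_i=E|m_{J\cup\{i\}}-m_J|^2\ge\gamma$, which gives the first two properties. An early attack report is a function of $\mathcal I_k$ and $s$, so its payoff has mean zero. Theorem 2 again gives at most $A/\gamma^2$ incomplete items. ∎

### A.4 Proofs for Section 6

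**Proof of Theorem 6:** *The instances.* Choose $\alpha\in(0,1/4)$ with $(1/2+\alpha)(1-\eta)<1/2-2\alpha$. For large $U$, put

$$\omega=\lceil U^{1/2-\alpha}\rceil/U,\qquad M=\lceil U^{1-\alpha}\rceil,\qquad N=\lceil\omega^{-1}\log^2U\rceil.$$

The prior gives mass $\omega$ to $3/4$ and the rest to $1/2$. Thus $V_0=\omega(1-\omega)/16\ge\omega/32$. Let $n$ be the least integer with $V_n\le V_0/2$.

By Hoeffding's inequality, thresholding the mean of $j$ samples at $5/8$ misidentifies $\theta$ with probability at most $e^{-j/32}$. Hence $n=O(\log U)$, and $n$ is computable in polynomial time. Lemma 1(e), with $L=4$, gives $\Gamma=O(1/\omega)$. By the choice of $\alpha$,

$$\max\{\Gamma,\sqrt M,N\}^{1-\eta}=o(\omega M).$$

It suffices to turn a learner with regret $o(\omega M)$ into a test for planted clique.

*The test.* Choose $M$ row vertices and $N+1$ other vertices as columns, numbered $0,\dots,N$. Form the matrix of edge indicators between them. Independently replace each entry by a fresh fair bit with probability $1/2$.

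For each pair $0\le o<t\le N$, run the learner with the rows as items. Column $o$ supplies the outcomes. Columns $o+1,\dots,t$ supply the reports of the first $t-o$ identities, and all other identities report fresh fair bits. Compute

$$Z=\sum_{k\le M}\log\big(2f_{\hat m_k}(X_k)\big),$$

where $f$ is the probability mass function. Declare that there is a clique if some run has $Z\ge\omega M/128$.

*No clique.* Each outcome is a fair bit independent of everything the learner has seen, so $Ee^Z=1$. The test errs with probability at most $(N+1)^2e^{-\omega M/128}\to0$.

*Planted clique.* The laws of $r$ draws with and without replacement from a two-color urn of size $U$ differ by $O(r/U)$ in total variation [Diaconis and Freedman, 1980]. Since $M+N+1=o(U)$, we may assume, at a cost of $o(1)$, that the chosen vertices lie in the clique independently with probability $\omega$.

Because $N\omega\ge\log^2U$, with probability $1-o(1)$ at least $n+1$ columns lie in the clique. Condition on the column memberships. Let $o$ be the first clique column and $t$ the $(n+1)$st. That run is exactly an instance of our problem. Its honest identities are the $n$ clique columns among $o+1,\dots,t$, and $\theta_k=3/4$ precisely for the clique rows.

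Let $Z^*$ be the value of $Z$ for the omniscient forecast. Write $\mu_k=1/2+\pi_k/4$, where $\pi_k$ is the posterior probability of $3/4$. The terms of $Z^*$ are independent and have the form $\log(1\pm\pi_k/2)$. Each has second moment at most $E\pi_k^2\le\omega$. Each has mean

$$E\,K(P_{\mu_k}\|P_{1/2})\ge2\operatorname{Var}(\mu_k)=2(V_0-V_n)\ge\omega/32.$$

By Chebyshev's inequality, $Z^*\ge\omega M/64$ with probability $1-o(1)$.

Let $D=Z^*-Z$. Given everything that precedes it, $X_k$ has law $P_{\mu_k}$, so $Ee^{-D}=1$. Thus $E\max\{-D,0\}\le1$, and

$$E\max\{D,0\}\le ED+1=o(\omega M).$$

By Markov's inequality, $D\le\omega M/128$ with probability $1-o(1)$. The test therefore detects the clique with probability $1-o(1)$, contradicting the conjecture. ∎

**Proof of Theorem 7:** *The instances.* Choose $j<n$ with $h_{j+1}+\dots+h_n=\Gamma h_{j+1}$. All identities report in numerical order. The first $j$ are honest, and we call their data $s$. The other honest identities form a set $J\subseteq\{j+1,\dots,N\}$ of size $n-j$. Each attack identity reports an independent draw from the predictive density $f_s$.

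Write $E_J$ for expectation over one such transcript. Write $E_0$ for the reference law under which, given $s$, the outcome and all later reports are independent draws from $f_s$. Let $\ell_J$ be the likelihood ratio of the first law to the second.

*Correlations.* Let $\theta,\theta'$ be independent draws from the posterior given $s$, and set

$$\rho=\int\frac{(f_\theta-f_s)(f_{\theta'}-f_s)}{f_s}.$$

Then $E[\rho\mid s]=0$. By (1), $|f_\theta/f_s-1|\le L\,E_{\theta''}|\theta-\theta''|$, where $\theta''$ is another posterior draw. Hence $|\rho|\le L^2$ and $E[\rho^2\mid s]\le4L^4v(s)^2$.

Given $s$, the ratios $\ell_J$ and $\ell_{J'}$ share $|J\cap J'|+1$ coordinates, counting the outcome. The binomial theorem gives

$$E_0[\ell_J\ell_{J'}]-1=E(1+\rho)^{|J\cap J'|+1}-1\le L^{-4}C^{|J\cap J'|+1}E\rho^2\le4q_jC^{|J\cap J'|+1}.$$

Put $t=2c+2$ and $\tau^2=8q_jC^{t+1}$. For fixed $J$ and uniform $J'$, we have $\Pr(|J\cap J'|\ge i)\le(n^2/N)^i$. Since $Cn^2/N\le1/(2\sqrt N)$, it follows that

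$$E\big[C^{|J\cap J'|}\,\mathbf 1[|J\cap J'|>t]\big]\le N^{-c-1}.$$

Let $\mathcal J$ be any collection containing at least a fraction $N^{-c-1}$ of the possible sets $J$. The average of $C^{|J\cap J'|}$ over $\mathcal J^2$ is then at most $C^t+1\le2C^t$. By Cauchy–Schwarz, every bounded function $g$ satisfies

$$\Big|\frac1{|\mathcal J|}\sum_{J\in\mathcal J}E_Jg-E_0g\Big|\le\tau\sqrt{\operatorname{Var}_0g}. \tag{11}$$

*Queries.* Let $M_0=\lfloor1/(2\tau^2)\rfloor$ and $M\ge M_0$. The oracle answers $E_0g$ whenever this is legal, and $E_Jg$ otherwise. Suppose that $E_0g$ is illegal before some item $k\le M_0$. Put $P=E_Jg$ and $e=|P-E_0g|$. Then

$$\operatorname{Var}_0g\le E_0g\,(1-E_0g)\le P(1-P)+e<2ke^2,$$

and so $e>\tau\sqrt{\operatorname{Var}_0g}$. Applying (11) to each sign of the deviation shows that this happens for less than a fraction $2N^{-c-1}$ of the sets $J$.

Fix the learner's randomness, and follow the queries it makes when every answer is $E_0g$. By a union bound, all these answers are legal on a collection $\mathcal J$ containing at least half of the sets. On $\mathcal J$, the learner's forecast rules for the first $M_0$ items do not depend on $J$.

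*Forecasts.* Let $\hat m$ be one of these rules, and put

$$g=|\phi(X)-m(s)|^2-|\phi(X)-\hat m|^2,\qquad u^2=E_0|\hat m-m(s)|^2.$$

Then $E_0g=-u^2$ and $\operatorname{Var}_0g\le4u^2$. By (11), the average of $E_Jg$ over $\mathcal J$ is at most $2\tau u-u^2\le\tau^2$. For the omniscient forecast $\mu$, we have

$$E_J|\hat m-\mu|^2=V_j-V_n-E_Jg.$$

The expected regret on each item is nonnegative for every $J$. So, by Lemma 1(a), the total regret averaged over all $J$ is at least

$$\tfrac12\cdot2M_0(V_j-V_n-\tau^2)\ge\frac{V_j-V_n}{2\tau^2}-2.$$

By (5) and Lemma 1(c), $V_j-V_n\ge\Gamma h_{j+1}/L^2\ge2\Gamma q_j/C$. The last display is therefore at least $\Gamma/(8C^{2c+4})-2$. Averaging over the learner's randomness, some fixed $J$ has at least this regret. ∎

## B Notation

| Symbol | Meaning |
|---|---|
| $N$, $n$, $M$ | numbers of identities, honest agents and items |
| $\mathcal H$, $S$ | honest set and certified set |
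| $\phi$, $\theta$, $f_\theta$ | sufficient statistic, mean parameter and density |
| $L$ | constant of the family in (1) |
| $m(s)$, $v(s)$ | posterior mean and variance given $s$ |
| $V_j$, $q_j$ | first and second moments of the posterior variance after $j$ reports |
| $h_j$, $\Gamma$ | informativeness and complementarity |
| $\mu_k$, $\hat m_k$ | omniscient forecast and learner's forecast |
| $\mathcal I_k$, $E_k$ | information at the start of item $k$, and expectation given it |
| $w_i$, $b_i$, $y_i$, $p_i$ | budget, bet indicator, stake and payoff |
| $G_i$, $G^-$ | expected scaled payoff, and its sum over honest agents with $w_i<1$ |
| $Y$ | total stake of attack identities on an item |
| $\epsilon$, $\kappa$, $B$ | betting rate, leakage constant and certification threshold |
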